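\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\PP}{\mathbb P}
\newcommand{\OO}{\mathbb O}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\bel}{\mathbf b}
\newcommand{\bapx}{\mathbf b^{\mathsf{apx}}}
\newcommand{\bwin}{\mathbf b^{\mathsf{win}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\econ}{\varepsilon^{\mathsf{contract}}}
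\newcommand{\pibc}{\pi^{\mathsf{BC}}}
\newcommand{\pihat}{\widehat\pi}
\newcommand{\one}{\mathbf 1}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{How Many Frames Are Enough?\\ Sharp Belief Contraction and Distillation from Delayed Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In partially observable reinforcement learning (RL), policies often act on the last $L$ frames and are trained by imitating an expert that sees the latent state. \citet{song2025} analyzed both practices in the $\delta$-perturbed Block MDP with $S$ states and horizon $H$. They bounded the error of an $L$-frame belief by $2\sqrt S(8\delta)^{L/2}$ and, for deterministic dynamics, the suboptimality of distillation by $O(\delta)+2H\sqrt S(8\delta)^{L/2}$. We improve both bounds, for every $\delta<1/2$ and arbitrary dynamics. With $\rho=2\sqrt{\delta(1-\delta)}$, we prove: \textbf{(1)} The last $L$ frames determine the belief up to expected error $2\rho^L$, \emph{whatever the number of states}. For the filter restarted from a uniform prior, which earlier work uses, the bound is $2\sqrt S\rho^L$. \textbf{(2)} Behavior cloning of an optimal expert that sees the latent state with a \emph{delay} of $L$ steps has suboptimality at most $H\rho^L$. Both results hold in every $\gamma$-observable POMDP with $\rho=\sqrt{1-\gamma^2}$, and in both the base $\rho$ is the best possible.
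\end{abstract}

\section{Introduction}

An agent that cannot see the state of its environment may need its whole history to act well. The usual remedy is \emph{frame-stacking}: keep the last $L$ observations and discard the rest \citep{mnih2015}. In the theory of Partially Observable Markov Decision Processes (POMDPs), this is justified by \emph{belief contraction}, the property that a short window nearly determines the posterior on the current state \citep{kara2022,golowich2023}. For $\gamma$-observable POMDPs with $S$ states, \citet{golowich2023} proved that a window of length $O(\gamma^{-4}\log(S/\eps))$ gives error $\eps$, with no assumption on the dynamics. Their rate stays bounded away from zero as the observation noise vanishes. \citet{song2025} introduced the $\delta$-perturbed Block MDP to study low noise, and proved contraction by $\sqrt{8\delta}$ per frame. This is informative for $\delta<1/8$, and the window must again grow with $\log S$.

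\paragraph{Distilling a privileged expert.}
When a simulator exposes the latent state during training, one can solve the fully observed problem and then train a frame-stacking student to imitate the solution \citep{chen2019}. Using their contraction theorem, \citet{song2025} showed that this comes within an additive $O(\delta)$ of the guarantee for RL when the latent dynamics are deterministic. They also showed that under stochastic dynamics the expert may be impossible to imitate at any window length.

This leaves two questions: (i) \emph{what is the true rate of belief contraction, and must the window grow with the number of states?} (ii) \emph{is there an expert that can be distilled under arbitrary dynamics?} We answer both using one inequality about the $2\times2$ minors of a nonnegative matrix.

\paragraph{Our contributions.}
Let $\rho=\sqrt{1-\gamma^2}$. For a $\delta$-perturbed Block MDP, this is $2\sqrt{\delta(1-\delta)}$.
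\begin{enumerate}
\item We show that one function of the last $L$ frames approximates the belief to error $2\rho^L$ under all executable policies simultaneously (Theorem~\ref{thm:main}). The bound does not involve the sizes of the state, observation or action spaces.
\item For the restarted filter of \citet{golowich2023} and \citet{song2025}, we improve the respective rates $1-\gamma^4/2^{40}$ and $\sqrt{8\delta}$ to $\rho$ (Theorem~\ref{thm:prior}).
\item We show that cloning an optimal \emph{delayed} expert loses at most $H\rho^L$ against the best executable policy (Theorem~\ref{thm:distill}). With latent state information, polynomially many episodes suffice to learn such a policy (Theorem~\ref{thm:learn}).
\item We give lower bounds with the same base $\rho$ (Propositions~\ref{prop:lb-belief} and~\ref{prop:lb-value}). They determine the worst-case number of frames needed for near-optimal control, including the leading constant.
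\end{enumerate}

\section{Preliminaries}

We use the model of \citet{song2025}. A POMDP $\cP$ has horizon $H$ and, at step $h$, finite sets $\cS_h,\cX_h,\cA_h$ of latent states, observations and actions, of sizes at most $S,X,A$. An episode starts at $s_1\sim\PP_1$. At step $h$ the agent observes $x_h\sim\OO_h(\cdot\mid s_h)$, plays $a_h$ and earns $r_h=R_h(s_h,a_h)\in[0,1]$. The next state is $s_{h+1}\sim\PP_{h+1}(\cdot\mid s_h,a_h)$. We write $\PP^\pi,\EE^\pi$ for the law and expectation under a policy $\pi$, and $J(\pi)=\EE^\pi\sum_hr_h$. Rewards are normalized so that $\sum_h r_h\le1$ almost surely for every policy.

The \emph{history} at step $h$ and its \emph{window} of length $L$ are
\[
\tau_h=(x_{1:h},a_{1:h-1}),\qquad z_h=(x_{h-L+1:h},a_{h-L:h-1}),
\]
with $z_h=\tau_h$ when $h\le L$. A policy is \emph{executable} if it draws $a_h$ from a distribution determined by $\tau_h$. It belongs to $\Pi^L$ if that distribution is determined by $z_h$. Let $\pi^\star$ be an optimal executable policy.

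\paragraph{Access models.}
In standard RL the learner runs executable policies and sees observations, actions and rewards. With \emph{latent state information}, it also sees the states during training and may act on them. In either model it must output an executable policy, which is compared with $\pi^\star$. Running times count arithmetic operations.

\paragraph{Belief states.}
The \emph{belief} $\bel_h(\tau_h)$ is the law of $s_h$ given $\tau_h$. It is the same under all executable policies (Lemma~\ref{lem:cond}). For $h>L$, the filter restarted from a prior $\cD\in\Delta(\cS_{h-L})$ is
\[
\bapx_h(z_h;\cD)(s_h)\ \propto\sum_{s_{h-L:h-1}}\cD(s_{h-L})\prod_{k=h-L+1}^h\PP_k(s_k\mid s_{k-1},a_{k-1})\,\OO_k(x_k\mid s_k).
\]
Thus $\bel_h(\tau_h)=\bapx_h(z_h;\bel_{h-L}(\tau_{h-L}))$. The \emph{belief contraction error} of earlier work is
\[
\econ_h(\pi;L)=\EE^\pi\norm{\bel_h(\tau_h)-\bapx_h(z_h;\mathsf{unif}(\cS_{h-L}))}_1 .
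\]

\begin{definition}[\citealp{evendar2007,golowich2023}]\label{def:obs}
Let $\gamma\in[0,1]$. A channel $\OO:\cS\to\Delta(\cX)$ is \emph{$\gamma$-observable} if
\[
\sum_x\Bigl|\sum_s\OO(x\mid s)f_s\Bigr|\ge\gamma\sum_s|f_s|\qquad\text{whenever }\sum_sf_s=0 .
\]
A POMDP is $\gamma$-observable if every $\OO_h$ is. Throughout, $\rho:=\sqrt{1-\gamma^2}$.
\end{definition}

\begin{definition}[\citealp{song2025}]
A POMDP is a \emph{$\delta$-perturbed Block MDP} if each emission has the form $\OO_h=(1-\delta)\widetilde\OO_h+\delta E_h$, where $E_h$ is any channel and the distributions $\widetilde\OO_h(\cdot\mid s)$, $s\in\cS_h$, have disjoint supports.
\end{definition}

The channel $\widetilde\OO_h$ preserves $\ell_1$ norms and $E_h$ does not increase them. So, as \citet{song2025} note, for $\delta\le1/2$ this model is $(1-2\delta)$-observable. \textbf{All our upper bounds therefore apply to it with $\rho^2=4\delta(1-\delta)$.}

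\paragraph{Additional notation.}
We write $\TV(p,q)=\frac12\norm{p-q}_1$ and, for $p\ll q$, $\norm{p/q}_\infty=\max_{s:q(s)>0}p(s)/q(s)$. Appendix~\ref{app:related} discusses further related work, and the remaining appendices contain the proofs.

\section{Sharp Belief Contraction}\label{sec:contraction}

We first recall the known bounds, then state ours, and then show that the rate cannot be improved.

\subsection{Prior Work: Restarting the Filter}

For $\gamma$-observable POMDPs, \citet{golowich2023} prove $\econ_h(\pi;L)\le O(S)(1-\gamma^4/2^{40})^L$. A second argument of theirs needs a window of order $\gamma^{-2}\log^2(1/\eps)$, up to polylogarithmic factors in $S$, and they show that order $\gamma^{-2}$ is necessary. For $\delta$-perturbed Block MDPs, \citet[Theorem 3.2]{song2025} prove that restarting from $\cD$ in place of the true belief $b$ causes expected $\ell_1$ error at most
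\begin{equation}\label{eq:old}
2(8\delta)^{L/2}\sqrt{\TV(b,\cD)\norm{b/\cD}_\infty}.
\end{equation}
These arguments track a divergence between two filters. The dependence on $S$ enters through its initial value.

\subsection{Contraction without Dependence on the Number of States}

\begin{theorem}[Main theorem; see Appendix~\ref{app:main}]\label{thm:main}
Let $\cP$ be $\gamma$-observable and let $1\le L<h\le H$. There is a map $\bwin_h$ from windows to $\Delta(\cS_h)$, depending only on $\cP$, $h$ and $L$, such that every executable policy $\pi$ satisfies
\[
\EE^\pi\norm{\bel_h(\tau_h)-\bwin_h(z_h)}_1\le2(1-\gamma^2)^{L/2}.
\]
For each individual $\pi$, the same bound holds with $\PP^\pi(s_h=\cdot\mid z_h)$ in place of $\bwin_h(z_h)$.
\end{theorem}

In a $\delta$-perturbed Block MDP the bound is $2(4\delta(1-\delta))^{L/2}$, which decays for all $\delta<1/2$. In general, $L\ge2\gamma^{-2}\log(2/\eps)$ frames give error $\eps$. The second estimator in the theorem is the population solution of predicting the state from the window under log loss.

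The same method strengthens \eqref{eq:old} itself.

\begin{theorem}[See Appendix~\ref{app:prior}]\label{thm:prior}
Let $\cP$ be $\gamma$-observable and let $1\le L<h\le H$. Fix an executable policy $\pi$, any history $\tau_{h-L}$, and distributions $b\ll\cD$ on $\cS_{h-L}$. Draw $s_{h-L}\sim b$ and continue the episode from $\tau_{h-L}$ under $\pi$. Then
\[
\EE\norm{\bapx_h(z_h;b)-\bapx_h(z_h;\cD)}_1\le2\rho^L\sqrt{\min\{1,2\TV(b,\cD)\}\norm{b/\cD}_\infty}.
\]
In particular, $\econ_h(\pi;L)\le2\sqrt S\rho^L$.
\end{theorem}

For every $\delta\le1/2$ and $L\ge1$, this is at most $2^{-(L-1)/2}$ times \eqref{eq:old}. For $\gamma$-observable POMDPs it gives a window of length $O(\gamma^{-2}\log(S/\eps))$, which improves both bounds of \citet{golowich2023}.

\paragraph{Proof idea.}
We track the dependence between the past and the current state, conditional on the window. Write their joint law as a matrix $U$, with rows indexed by pasts and columns by states. Independence means that $U$ has rank one, so we measure dependence by the $2\times2$ minors:
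\begin{equation}\label{eq:phi}
\Phi(U):=\Bigl(\frac12\sum_{i,j}\sum_{s,u}\bigl|U_{is}U_{ju}-U_{iu}U_{js}\bigr|\Bigr)^{1/2}.
\end{equation}
An action reweights the rows, a transition mixes the columns, and an observation reweights the columns. We show that the first two do not increase $\Phi$ on average, and that the third multiplies it by at most $\rho$. The reason is that $\Phi^2$ is a quadratic form in the column weights with zero diagonal and at most one positive eigenvalue (Lemma~\ref{lem:key}). Since $\Phi\le1$ for every joint law, the initial value costs nothing. A minimax argument then removes the dependence of the estimator on the policy.

\subsection{The Rate is Optimal}

For $\delta\in(0,1/2)$ and $\rho=2\sqrt{\delta(1-\delta)}$, put
\[
T_L:=L+\left\lceil\frac{\log(8L)}{2\log(1/\rho)}\right\rceil .
\]

\begin{proposition}[See Appendix~\ref{app:lb}]\label{prop:lb-belief}
Let $\delta\in(0,1/2)$ and let $L\ge2$ be even. Each of the following holds in some $\delta$-perturbed Block MDP with one action and deterministic transitions.
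\begin{enumerate}
\item[(a)] There are two states, and at $h=T_L$ every map $g$ has $\EE\norm{\bel_h(\tau_h)-g(z_h)}_1\ge\rho^L/\sqrt{32L}$.
\item[(b)] For any given $S\ge2$, we have $\econ_{L+1}(\pi;L)\ge\delta\sqrt{S-1}\,\rho^L/(2\sqrt L)$, provided that $L$ is large enough in terms of $S$ and $\delta$.
\end{enumerate}
\end{proposition}

By (a), Theorem~\ref{thm:main} is tight up to a factor $O(\sqrt L)$ for even $L$. By (b), the factor $\sqrt S$ in Theorem~\ref{thm:prior} is a real cost of the uniform prior. The threshold $\delta=1/2$ is also exact. For $\delta\ge1/2$, the model allows a fixed uniform bit to be revealed at step $1$ and followed by pure noise, and then no window that omits step $1$ is informative.

\section{Delayed Experts Can Be Distilled under Any Dynamics}\label{sec:distill}

Under deterministic transitions, \citet[Theorem 4.1]{song2025} distill the optimal latent policy into a policy in $\Pi^L$ with suboptimality at most
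\begin{equation}\label{eq:old-distill}
O(\delta)+2H\sqrt S(8\delta)^{L/2}.
\end{equation}
Under stochastic transitions, their Proposition 5.1 shows that every executable policy can be at distance $\Omega(\min\{1,\delta H\})$ from that expert in total variation. We avoid this obstruction by giving the expert less information.

\subsection{Imitating a Delayed Expert}

\begin{definition}\label{def:delay}
A policy is \emph{$L$-delayed} if it draws $a_h\sim\pi_h(\cdot\mid\omega,s_{1:h-L},\tau_h)$. Here $\omega$ is an independent random seed with finite range, and $s_{1:h-L}$ is empty for $h\le L$. The \emph{clone} of $\pi$ is the policy $\pibc\in\Pi^L$ given by
\[
\pibc_h(a\mid z)=\PP^\pi(a_h=a\mid z_h=z),
\]
with arbitrary values on windows of probability zero.
\end{definition}

The clone is what behavior cloning with log loss returns in the infinite-sample limit. Delayed state information is a known relaxation of a POMDP \citep{hauskrecht2000,krale2025}. Every executable policy is $L$-delayed, so an optimal $L$-delayed policy has value at least $J(\pi^\star)$. Such a policy can be found by solving an ordinary MDP with state $(s_{h-L},z_h)$ (Lemma~\ref{lem:dp}).

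\begin{theorem}[See Theorem~\ref{thm:robust}]\label{thm:distill}
Let $\cP$ be $\gamma$-observable and let $L\in[H]$. Every $L$-delayed policy $\pi$ satisfies $|J(\pi)-J(\pibc)|\le(H-L)\rho^L$. In particular, if $\pi$ is an optimal $L$-delayed policy, then
\[
J(\pi^\star)-J(\pibc)\le H(1-\gamma^2)^{L/2}.
\]
\end{theorem}

In a $\delta$-perturbed Block MDP this is $H(4\delta(1-\delta))^{L/2}$. Compared with \eqref{eq:old-distill}, the bound has a smaller base, no $O(\delta)$ term and no factor $\sqrt S$, and it allows stochastic dynamics. For example, three frames give suboptimality at most $8H\delta^{3/2}$ for any number of states.

The student need not be able to predict the expert's action. Apart from the window, that action depends only on what happened before the window began. By our contraction argument, this past is nearly independent of $s_h$ given $z_h$. Redrawing the action from the window alone therefore barely changes the law of $(s_h,z_h,a_h)$, and this law determines the student's future reward.

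\begin{theorem}[See Appendix~\ref{app:learn}]\label{thm:learn}
Let $\cP$ be $\gamma$-observable, $L\in[H]$ and $\eps,\beta\in(0,1)$. With latent state information, one can learn $\pihat\in\Pi^L$ such that $J(\pi^\star)-J(\pihat)\le H\rho^L+\eps$ with probability at least $1-\beta$. The algorithm uses $\poly(S,X,A,H,\eps^{-1},\log\beta^{-1})$ episodes, and its running time is $(XA)^L$ times a polynomial in the same parameters.
\end{theorem}

\subsection{How Many Frames Does Control Require?}

\begin{proposition}[See Appendix~\ref{app:lb}]\label{prop:lb-value}
Let $\delta\in(0,1/2)$, let $L\ge2$ be even, and let $H\ge T_L$. Some $\delta$-perturbed Block MDP with four states and horizon $H$ satisfies
\[
J(\pi^\star)-\max_{\pi\in\Pi^L}J(\pi)\ge\min\Bigl\{\frac1{16},\ \frac{H\rho^L}{8T_L\sqrt{8L}}\Bigr\}.
\]
\end{proposition}

Fix $\delta\in(0,1/2)$ and $\eps\in(0,1/16)$. Since $T_L=O(L)$, Theorem~\ref{thm:distill} and Proposition~\ref{prop:lb-value} show that the least $L$ for which $\Pi^L$ contains an $\eps$-optimal policy in every $\delta$-perturbed Block MDP of horizon $H$ is
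\[
(1+o(1))\,\frac{2\log H}{\log\frac1{4\delta(1-\delta)}}\qquad\text{as }H\to\infty .
\]

\paragraph{Comparison with RL.}
Proposition~\ref{prop:lb-value} applies to all of $\Pi^L$. Hence no method that outputs a frame-stacking policy, RL included, has a better worst-case exponential rate than cloning a delayed expert. Theorem~\ref{thm:prior} also improves the guarantee for the algorithm of \citet{golowich2022}, which never sees latent states.

\begin{corollary}[See Appendix~\ref{app:rl}]\label{cor:rl}
Let $\gamma,\eps,\beta\in(0,1)$. In a $\gamma$-observable POMDP, standard RL can find an $\eps$-optimal policy with probability at least $1-\beta$ in time $\poly((XA)^L,H,S,\eps^{-1},\gamma^{-1},\log\beta^{-1})$, where, for a universal constant $C$,
\[
L=\Bigl\lceil\frac{C\log(2SXH/(\gamma\eps))}{\log(1/\rho)}\Bigr\rceil=O\Bigl(\gamma^{-2}\log\frac{2SXH}{\gamma\eps}\Bigr).
\]
\end{corollary}

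\section{Limitations and future work}

Our results concern tabular models and windows that include actions, and we report no experiments. The policy-independent map in Theorem~\ref{thm:main} comes from a minimax argument, and we give no efficient way to compute it; our algorithms do not use it. The delayed expert reads observations, so it is more expensive to train than a latent expert. Theorem~\ref{thm:distill} compares values and does not assert that the trajectory laws are close. Finally, the window in Corollary~\ref{cor:rl} still grows with $\log(SX)$. We do not know whether this can be avoided, in time $(XA)^{O(L)}$ times a polynomial, without latent state information.

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Filter stability and planning.}
Exponential forgetting also follows from mixing conditions \citep{mcdonald2020,kara2022,jordan2026}, which restrict the transitions. The closest recent work without such a restriction is by \citet{dobson2026}. Under a decodability condition weaker than observability, they give a planner whose running time on $\gamma$-observable POMDPs is a polynomial times $(AXSH/\eps)^{O(\gamma^{-2}\log(H/\eps))}$. A planning exponent of this order is therefore already known. Their policy maintains a statistic of the entire history, and their argument does not establish belief contraction. Theorem~\ref{thm:distill} and Lemma~\ref{lem:dp} show that a plain window suffices. They also reduce the base to $XA$, with the explicit exponent $\lceil\log(H/\eps)/\log(1/\rho)\rceil$.

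\paragraph{Privileged and delayed information.}
\citet{cai2024} show that distilling the latent expert can fail in observable POMDPs, and give an actor-critic method with polynomial sample complexity and quasipolynomial running time. Theorem~\ref{thm:learn} achieves such a guarantee by distillation, with a window independent of $S$. Modifying the expert to suit the student was proposed by \citet{warrington2021}, and \citet{song2025} do so with motor noise. Upper bounds on POMDP values from delays of one and two steps are due to \citet{hauskrecht2000} and \citet{krale2025}, and \citet{white1994} give value bounds based on finite windows. Our contribution is the rate at which the delayed relaxation becomes tight, and the fact that cloning attains it. The clone resembles the moment matching policies that \citet{efroni2022} use for exactly decodable POMDPs.

\paragraph{Origins of the technique.}
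Contracting the square root of a potential, one observation at a time, is the strategy of \citet{golowich2023} and \citet{song2025}. Exterior products of two unnormalized filters appear in the asymptotic theory of filter stability \citep{atar1997}. The reverse Cauchy--Schwarz inequality for forms with one positive eigenvalue is classical, and the Gaussian averaging in Lemma~\ref{lem:key} goes back to \citet{mz1939}. To our knowledge, the inequality in that lemma is new.

\section{Technical Lemmas}

In this section $U\in\RR_{\ge0}^{\cI\times\cS}$ for finite sets $\cI,\cS$. From \eqref{eq:phi}, we have $\Phi(U^\top)=\Phi(U)$ and $\Phi(cU)=c\,\Phi(U)$ for $c\ge0$.

\begin{lemma}\label{lem:tv}
If $U$ is a probability distribution on $\cI\times\cS$ with marginals $p$ and $q$, then $\TV(U,p\otimes q)\le\Phi(U)\le1$.
\end{lemma}

\begin{proof}
Bounding each absolute difference in \eqref{eq:phi} by the sum of its two terms gives $\Phi(U)^2\le1$. Next,
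\[
\sum_{j,u}(U_{is}U_{ju}-U_{iu}U_{js})=U_{is}-p_iq_s .
\]
The triangle inequality gives $\TV(U,p\otimes q)\le\Phi(U)^2\le\Phi(U)$.
\end{proof}

\begin{lemma}[Transitions]\label{lem:dpi}
If $K$ is a nonnegative matrix whose rows sum to one, then $\Phi(UK)\le\Phi(U)$.
\end{lemma}

\begin{proof}
With $V=UK$,
\[
V_{is'}V_{ju'}-V_{iu'}V_{js'}=\sum_{s,u}K_{ss'}K_{uu'}\,(U_{is}U_{ju}-U_{iu}U_{js}).
\]
Apply the triangle inequality and sum over $s',u',i,j$.
\end{proof}

The next lemma is the main step. Its second part handles actions that depend on the past.

\begin{lemma}[Observations and actions]\label{lem:key}
If $\OO:\cS\to\Delta(\cX)$ is $\gamma$-observable, then
\begin{equation}\label{eq:obs}
\sum_{x\in\cX}\Phi\bigl(U\diag(\OO(x\mid\cdot))\bigr)\le\sqrt{1-\gamma^2}\;\Phi(U).
\end{equation}
For every channel $q:\cI\to\Delta(\cA)$,
\begin{equation}\label{eq:act}
\sum_{a\in\cA}\Phi\bigl(\diag(q(a\mid\cdot))\,U\bigr)\le\Phi(U).
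\end{equation}
\end{lemma}

\begin{proof}
Every channel is $0$-observable, so \eqref{eq:act} is \eqref{eq:obs} applied to $U^\top$. To prove \eqref{eq:obs}, define
\[
D_{su}:=\frac12\sum_{i,j}|U_{is}U_{ju}-U_{iu}U_{js}| .
\]
The matrix $D$ is symmetric, has nonnegative entries and has zero diagonal. For every $f\in\RR^{\cS}_{\ge0}$,
\begin{equation}\label{eq:form}
\Phi(U\diag(f))^2=f^\top Df .
\end{equation}
If $\Phi(U)=0$, then $D=0$ and we are done. Otherwise rescale $U$ so that $\Phi(U)^2=\one^\top D\one=1$. Then $\mu:=D\one$ is a probability vector.

\textbf{Step 1: $D$ is negative semidefinite on a hyperplane.}
Let $v_s=\sum_iU_{is}$. The identity $|c-c'|=c+c'-2\min\{c,c'\}$ gives
\[
D=vv^\top-\sum_{i,j}M^{ij},\qquad M^{ij}_{su}:=\min\{U_{is}U_{ju},\,U_{iu}U_{js}\}.
\]
Fix $i,j$. For $\lambda>0$, let $g_\lambda(s)=U_{js}$ if $\lambda U_{js}<U_{is}$, and $g_\lambda(s)=0$ otherwise. Then
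\[
M^{ij}_{su}=\int_0^\infty g_\lambda(s)g_\lambda(u)\,d\lambda .
\]
Indeed, both sides vanish if $U_{js}U_{ju}=0$, and otherwise both equal $U_{js}U_{ju}\min\{U_{is}/U_{js},U_{iu}/U_{ju}\}$. So each $M^{ij}$ is positive semidefinite, and $f^\top Df\le0$ whenever $v^\top f=0$.

\textbf{Step 2: a covariance matrix.}
Let $G:=\mu\mu^\top-D$. Then
\[
G\one=0,\qquad G_{ss}=\mu_s^2 .
\]
Since $v^\top\one>0$, every $f\in\RR^{\cS}$ can be written as $f_0+c\one$ with $v^\top f_0=0$. By Step 1,
\[
f^\top Gf=f_0^\top Gf_0=(\mu^\top f_0)^2-f_0^\top Df_0\ge0 .
\]
Thus $G$ is positive semidefinite.

\textbf{Step 3: apply observability to a Gaussian vector.}
Let $\xi\sim N(0,G)$ and write $o_x=\OO(x\mid\cdot)\in\RR^{\cS}$. Because $G\one=0$, we have $\sum_s\xi_s=0$ almost surely. Definition~\ref{def:obs} gives
\[
\sum_x|o_x^\top\xi|\ge\gamma\sum_s|\xi_s| .
\]
The mean absolute value of a centered Gaussian is a fixed multiple of its standard deviation. Taking expectations therefore yields
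\begin{equation}\label{eq:gauss}
\sum_x\sqrt{o_x^\top Go_x}\ \ge\ \gamma\sum_s\sqrt{G_{ss}}=\gamma\sum_s\mu_s=\gamma .
\end{equation}

\textbf{Step 4: the triangle inequality in the plane.}
Put $\sigma_x=\sqrt{o_x^\top Go_x}$ and $\varphi_x=\Phi(U\diag(o_x))$. By \eqref{eq:form} and the definition of $G$, we have $\sigma_x^2+\varphi_x^2=(\mu^\top o_x)^2$. Since $\mu^\top o_x\ge0$ and $\sum_xo_x=\one$,
\[
\sqrt{\Bigl(\sum_x\sigma_x\Bigr)^2+\Bigl(\sum_x\varphi_x\Bigr)^2}\le\sum_x\sqrt{\sigma_x^2+\varphi_x^2}=\sum_x\mu^\top o_x=1 .
\]
Together with \eqref{eq:gauss}, this gives $\sum_x\varphi_x\le\sqrt{1-\gamma^2}$.
\end{proof}

We also need the fact that a policy does not affect the posterior on states it has not seen.

\begin{lemma}\label{lem:cond}
Let $\pi$ be $L$-delayed and let $t=\max\{h-L,0\}$. On events of positive probability,
\[
\PP^\pi(s_{t+1:h}\mid\omega,s_{1:t},\tau_h)\ \propto\prod_{k=t+1}^h\PP_k(s_k\mid s_{k-1},a_{k-1})\,\OO_k(x_k\mid s_k),
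\]
where the transition factor for $k=1$ is $\PP_1(s_1)$. If $\pi$ never reads latent states, then $\PP^\pi(s_h=\cdot\mid\omega,\tau_h)=\bel_h(\tau_h)$, which depends on neither $\pi$ nor $\omega$.
\end{lemma}

\begin{proof}
Write the probability of $(\omega,s_{1:h},\tau_h)$ as a product of seed, transition, emission and action factors. Only the displayed factors involve $s_{t+1:h}$. For the last claim, such a policy is $H$-delayed, so the formula applies with $t=0$.
\end{proof}

\section{Omitted Proofs for Belief Contraction}

Fix a $\gamma$-observable POMDP and $1\le L<h\le H$, and put $t=h-L$. A \emph{partial window} of length $k\in\{0,\dots,L\}$ is a sequence $\zeta=(a_t,x_{t+1},\dots,a_{t+k-1},x_{t+k})$. Those of length $L$ are the possible values of $z_h$. Both contraction theorems follow from the next lemma, with different starting matrices.

\begin{lemma}\label{lem:iterate}
Let $U^\emptyset\in\RR_{\ge0}^{\cI\times\cS_t}$. For each partial window $\zeta$ of length $k<L$, let $q_\zeta:\cI\to\Delta(\cA_{t+k})$ be a channel, and define
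\begin{equation}\label{eq:recursion}
U^{(\zeta,a,x)}=\diag(q_\zeta(a\mid\cdot))\;U^\zeta\,K_{k,a}\;\diag(\OO_{t+k+1}(x\mid\cdot)),
\end{equation}
where $(K_{k,a})_{ss'}=\PP_{t+k+1}(s'\mid s,a)$. Then $\sum_z\Phi(U^z)\le\rho^L\,\Phi(U^\emptyset)$, where $z$ ranges over windows of length $L$.
\end{lemma}

\begin{proof}
Write $V_a=\diag(q_\zeta(a\mid\cdot))U^\zeta$. By \eqref{eq:obs}, Lemma~\ref{lem:dpi} and \eqref{eq:act}, in that order,
\[
\sum_{a,x}\Phi(U^{(\zeta,a,x)})\le\rho\sum_a\Phi(V_aK_{k,a})\le\rho\sum_a\Phi(V_a)\le\rho\,\Phi(U^\zeta).
\]
Sum over $\zeta$ and induct on $k$.
\end{proof}

\subsection{Proof of the Main Theorem}\label{app:main}

We first prove a statement for delayed policies, which is also what distillation requires.

\begin{theorem}\label{thm:indep}
Let $\pi$ be $L$-delayed and let $w=(\omega,s_{1:t},\tau_t)$. Then
\[
\EE^\pi\,\TV\Bigl(\PP^\pi\bigl((w,s_h)=\cdot\mid z_h\bigr),\ \PP^\pi(w=\cdot\mid z_h)\otimes\PP^\pi(s_h=\cdot\mid z_h)\Bigr)\le\rho^L .
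\]
\end{theorem}

\begin{proof}
Let $\cI$ be the range of $w$, and let $\zeta_k$ be the random partial window of length $k$. For $\zeta$ of length $k$, set
\[
U^\zeta_{is}=\PP^\pi(w=i,\ \zeta_k=\zeta,\ s_{t+k}=s).
\]
For $k\le L$, the action $a_{t+k}$ reads latent states only up to step $t+k-L\le t$. Its law given everything before it is therefore a function of $(w,\zeta_k)$, which we call $q_{\zeta_k}(\cdot\mid w)$. Hence the matrices $U^\zeta$ satisfy \eqref{eq:recursion}.

The matrix $U^\emptyset$ is a probability distribution, so $\Phi(U^\emptyset)\le1$. For a full window $z$, the matrix $U^z$ is $\PP^\pi(z_h=z)$ times the conditional law of $(w,s_h)$ given $z_h=z$. By Lemma~\ref{lem:tv} and homogeneity, the expectation in the statement is at most $\sum_z\Phi(U^z)$. By Lemma~\ref{lem:iterate}, this is at most $\rho^L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\pi$ be an executable policy, possibly with a seed $\omega$. Apply Theorem~\ref{thm:indep} and discard $s_{1:t}$ from $w$, which cannot increase total variation. The triple $(\omega,\tau_t,z_h)$ carries the same information as $(\omega,\tau_h)$. By Lemma~\ref{lem:cond}, the law of $s_h$ given this triple is $\bel_h(\tau_h)$. For any joint law, the distance to the product of its marginals is the expected distance between the conditional and marginal laws of the second coordinate. Hence
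\begin{equation}\label{eq:onpolicy}
\EE^\pi\,\TV\bigl(\bel_h(\tau_h),\ \PP^\pi(s_h=\cdot\mid z_h)\bigr)\le\rho^L,
\end{equation}
which is the second claim.

For the first claim, let $\Pi_{\det}$ be the finite set of deterministic executable policies. For $p\in\Delta(\Pi_{\det})$ and a map $g$ from windows to $\Delta(\cS_h)$, define
\[
F(p,g)=\sum_{\pi\in\Pi_{\det}}p(\pi)\,\EE^\pi\,\TV\bigl(\bel_h(\tau_h),g(z_h)\bigr).
\]
Both arguments range over compact convex sets, and $F$ is continuous, linear in $p$ and convex in $g$. Given $p$, apply \eqref{eq:onpolicy} to the policy whose seed is a draw from $p$. This shows that $\min_gF(p,g)\le\rho^L$. By the minimax theorem \citep{sion1958},
\[
\min_g\max_pF(p,g)=\max_p\min_gF(p,g)\le\rho^L .
\]
Let $\bwin_h$ attain the minimum on the left. Every executable policy has the trajectory law of a mixture over $\Pi_{\det}$, obtained by drawing an action for each history in advance. The claim follows.
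\end{proof}

\subsection{Contraction from a Fixed Prior}\label{app:prior}

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
For distributions $p,q$ on the same set, put $W(p,q)=\sum_{s,u}|p_sq_u-p_uq_s|$. Then
\begin{equation}\label{eq:W}
\tfrac12\norm{p-q}_1^2\le\norm{p-q}_1\le W(p,q)\le2\min\{1,\norm{p-q}_1\}.
\end{equation}
The middle inequality follows by moving the sum over $u$ inside the absolute value. The last follows from $W\le2$ and the identity $p_sq_u-p_uq_s=(p_s-q_s)q_u-(p_u-q_u)q_s$.

Apply Lemma~\ref{lem:iterate} to the matrix $U^\emptyset$ with the two rows $b$ and $\cD$, using the action law $\pi_{t+k}(\cdot\mid\tau_t,\zeta)$ for both rows. Let $P(z)$ and $Q(z)$ be the probabilities of the window $z$ when $s_t\sim b$ and when $s_t\sim\cD$. With $\kappa=\norm{b/\cD}_\infty$, we have $P(z)\le\kappa Q(z)$. If $P(z)>0$, the rows of $U^z$ are $P(z)b_z$ and $Q(z)\cD_z$, where $b_z=\bapx_h(z;b)$ and $\cD_z=\bapx_h(z;\cD)$. By \eqref{eq:W},
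\[
\Phi(U^z)^2=P(z)Q(z)\,W(b_z,\cD_z)\ge\frac{P(z)^2\norm{b_z-\cD_z}_1^2}{2\kappa}.
\]
Since $\Phi(U^\emptyset)^2=W(b,\cD)$, we obtain
\[
\sum_zP(z)\norm{b_z-\cD_z}_1\le\sqrt{2\kappa}\,\rho^L\sqrt{W(b,\cD)}\le2\rho^L\sqrt{\kappa\min\{1,2\TV(b,\cD)\}} .
\]
For the last claim, take $b=\bel_t(\tau_t)$ and $\cD$ uniform, so that $\kappa\le S$, and average over $\tau_t$.
\end{proof}

\section{Omitted Proofs for Expert Distillation}

\subsection{Cloning a Delayed Expert}

We allow an error in fitting the clone. Theorem~\ref{thm:distill} is the case $\pihat=\pibc$, combined with the fact that $\pi^\star$ is $L$-delayed.

\begin{theorem}\label{thm:robust}
Let $\cP$ be $\gamma$-observable, let $L\in[H]$, and let $\pi$ be $L$-delayed. For every $\pihat\in\Pi^L$,
\[
|J(\pi)-J(\pihat)|\le(H-L)\rho^L+\sum_{h=1}^H\EE^\pi\,\TV\bigl(\pibc_h(\cdot\mid z_h),\pihat_h(\cdot\mid z_h)\bigr).
\]
\end{theorem}

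\begin{proof}
We use the performance difference argument of \citet{kakade2002}. Let $\pi^{(h)}$ follow $\pi$ for the first $h$ actions and $\pihat$ afterwards, so that $\pi^{(0)}=\pihat$ and $\pi^{(H)}=\pi$. The window $z_{h+1}$ is a function of $(z_h,a_h,x_{h+1})$. So when $\pihat$ chooses all actions after step $h$, the expected reward from step $h$ onward depends on the past only through $(s_h,z_h,a_h)$. Call it $Q_h(s_h,z_h,a_h)$. Define three laws:
\begin{align*}
\nu_h(s,z,a)&=\PP^\pi(s_h=s,z_h=z,a_h=a),\\
\nu'_h(s,z,a)&=\PP^\pi(s_h=s,z_h=z)\,\pibc_h(a\mid z),\\
\nu''_h(s,z,a)&=\PP^\pi(s_h=s,z_h=z)\,\pihat_h(a\mid z).
\end{align*}
The policies $\pi^{(h)}$ and $\pi^{(h-1)}$ agree before step $h$, and they give $(s_h,z_h,a_h)$ the laws $\nu_h$ and $\nu''_h$. By the normalization of rewards, $Q_h\in[0,1]$ on the supports of these laws. Therefore
\[
|J(\pi^{(h)})-J(\pi^{(h-1)})|=|\EE_{\nu_h}Q_h-\EE_{\nu''_h}Q_h|\le\TV(\nu_h,\nu'_h)+\TV(\nu'_h,\nu''_h).
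\]
The second term is the $h$th summand in the statement. The first term equals
\[
\EE^\pi\,\TV\Bigl(\PP^\pi\bigl((a_h,s_h)=\cdot\mid z_h\bigr),\ \PP^\pi(a_h=\cdot\mid z_h)\otimes\PP^\pi(s_h=\cdot\mid z_h)\Bigr).
\]
Suppose $h\le L$. Then $z_h=\tau_h$, the action is drawn from $(\omega,\tau_h)$, and $\omega$ is independent of $s_h$ given $\tau_h$ by Lemma~\ref{lem:cond}. So the term is zero.

Suppose $h>L$. Given $z_h$, the action $a_h$ is obtained by passing $w=(\omega,s_{1:h-L},\tau_{h-L})$ through a channel that does not involve $s_h$. By data processing and Theorem~\ref{thm:indep}, the term is at most $\rho^L$. Summing over $h$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:dp}
Given any POMDP and $L\in[H]$, an optimal $L$-delayed policy and its clone can be computed in time $(XA)^L\,\poly(S,X,A,H)$.
\end{lemma}

\begin{proof}
Let $y_h=(s_{h-L},z_h)$ for $h>L$, and $y_h=\tau_h$ otherwise. It takes at most $S(XA)^L$ values. Let $t=\max\{h-L,0\}$, and let $I_h=(\omega,s_{1:t},\tau_h)$ be the information of a delayed policy.

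The action $a_h$ is drawn from $I_h$. So by Lemma~\ref{lem:cond}, the law of $s_{t+1:h}$ given $(I_h,a_h)$ depends only on $y_h$, and not on the policy. Consequently the mean of $r_h$ and the law of $y_{h+1}$, given $(I_h,a_h)$, depend only on $(y_h,a_h)$. They are computed from the joint law of $(s_{t+1},s_h)$, which takes at most $L$ matrix products. Values of $y_h$ for which the normalizing constant vanishes never occur and can be treated arbitrarily.

This defines an MDP with states $y_h$. By backward induction, its optimal value at $y_h$ bounds the expected remaining reward of every delayed policy given $I_h$. The greedy policy is $L$-delayed and attains this bound. A forward pass gives the law of $(y_h,a_h)$ under that policy, hence the law of $(z_h,a_h)$ and the clone.
\end{proof}

\subsection{Finite-sample guarantee}\label{app:learn}

We estimate the model by reward-free exploration, in the manner of \citet{jin2020}, and distill inside the estimate. The estimated model need not be observable. We use the following standard fact \citep{kearns2002,dann2015}: in a finite-horizon tabular MDP with rewards in $[0,1]$, an $\alpha$-optimal policy can be learned with probability at least $1-\beta$ using $\poly(S,A,H,\alpha^{-1},\log\beta^{-1})$ episodes and time.

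\begin{proof}[Proof of Theorem~\ref{thm:learn}]
Set $\alpha=\eps/(16SH^2)$. Call $(h,s)$ \emph{significant} if some policy reaches $s_h=s$ with probability at least $2\alpha$. The largest such probability is attained by a Markov policy of the latent MDP.

\textbf{Step 1: estimate the model.}
For each $(h,s)$, apply the stated fact to the latent MDP, with reward one for reaching $s_h=s$ and failure probability $\beta/(2SH)$. With probability at least $1-\beta/2$, every significant $(h,s)$ is reached by the resulting policy $\pi^{h,s}$ with probability at least $\alpha$.

Let $n=\lceil C\alpha^{-2}(S+X+\log(2SAH/\beta))\rceil$ for a large universal constant $C$. For each $(h,s,a)$, run $\lceil2n/\alpha\rceil$ episodes that follow $\pi^{h,s}$ and play $a$ at step $h$. Use the first $n$ episodes with $s_h=s$ to record $R_h(s,a)$ and to form empirical estimates of $\PP_{h+1}(\cdot\mid s,a)$ and, for one fixed $a$, of $\OO_h(\cdot\mid s)$. If there are fewer than $n$, use zero reward and arbitrary distributions. Estimate $\PP_1$ from $n$ further episodes. Call the resulting model $\widehat\cP$ and its value function $\widehat J$.

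Apply a Chernoff bound to the counts, and Hoeffding's inequality to every subset of states and of observations. With total probability at least $1-\beta$, the estimate of $\PP_1$ and all estimates at significant pairs are within $\alpha$ in total variation, and the rewards at significant pairs are exact. Assume this event.

\textbf{Step 2: compare the models.}
Fix any policy, and couple its trajectories in $\cP$ and $\widehat\cP$, including rewards, one draw at a time. They can separate only if the true trajectory visits an insignificant pair, or if one of at most $2H$ draws from an accurately estimated distribution disagrees. So the two laws are within total variation
\[
2\alpha SH+2\alpha H\le\eta:=4\alpha SH .
\]
Total rewards lie in $[0,H]$ in both models, so $|J-\widehat J|\le H\eta$ for every policy.

\textbf{Step 3: distill.}
By Lemma~\ref{lem:dp}, compute an optimal $L$-delayed policy $\pi$ for $\widehat\cP$, and output its clone $\pihat$ in $\widehat\cP$. Since $\widehat J(\pi)\ge\widehat J(\pi^\star)$, we have $J(\pi)\ge J(\pi^\star)-2H\eta$.

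Let $\pibc$ be the clone of $\pi$ in the true model. Let $m$ and $\widehat m$ be the laws of $z_h$ under $\pi$ in the two models. The corresponding laws of $(z_h,a_h)$ are $m\pibc_h$ and $\widehat m\pihat_h$. By Step 2,
\[
\EE^\pi\,\TV\bigl(\pibc_h(\cdot\mid z_h),\pihat_h(\cdot\mid z_h)\bigr)=\TV(m\pibc_h,m\pihat_h)\le\TV(m\pibc_h,\widehat m\pihat_h)+\TV(\widehat m,m)\le2\eta .
\]
Theorem~\ref{thm:robust}, applied in the true model, gives $J(\pi^\star)-J(\pihat)\le H\rho^L+4H\eta=H\rho^L+\eps$.
\end{proof}

\section{Omitted Proofs for Reinforcement Learning}\label{app:rl}

We use the following reduction, which is Theorem B.1 of \citet{song2025} and adapts \citet{golowich2022}. There is a universal constant $C^\star$ with this property. Let $\cP$ be $\gamma$-observable with $\gamma>0$, let $\eps',\beta\in(0,1)$ and $L\ge1$, and put
\[
\phi=\frac{\gamma\eps'}{C^\star H^5S^{7/2}X^2}.
\]
Suppose that the expectation in Theorem~\ref{thm:prior} is at most $\eps'$ for all $h>L$, all executable policies, all histories, and all $b,\cD$ with $\norm{b/\cD}_\infty\le1/\phi$. Then an algorithm without latent state information returns, with probability at least $1-\beta$, an executable policy with suboptimality at most $\eps'\,\poly(S,X,H,\gamma^{-1})$. It runs in time $\poly((XA)^L,H,S,1/\eps',\gamma^{-1},\log\beta^{-1})$.

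\begin{proof}[Proof of Corollary~\ref{cor:rl}]
Choose $\eps'=\eps/\poly(S,X,H,\gamma^{-1})$ so that the suboptimality above is at most $\eps$. By Theorem~\ref{thm:prior}, the hypothesis holds once $\rho^L\le\eps'\sqrt\phi/2$. The right side is at least $(\gamma\eps/(2SXH))^C$ for a universal constant $C$, so the stated $L$ suffices. Finally, $\log(1/\rho)\ge\gamma^2/2$.
\end{proof}

\section{Omitted Proofs for Lower Bounds}\label{app:lb}

All three constructions use a bit observed through independent flips of probability $\delta$. This channel is a $\delta$-perturbation of the identity. Let $P_0^n,P_1^n$ be the laws of $n$ observations given the bit. The least error probability for guessing a uniform bit from them is
\[
e_n=\frac12\sum_x\min\{P_0^n(x),P_1^n(x)\}\le\frac12\sum_x\sqrt{P_0^n(x)P_1^n(x)}=\frac{\rho^n}2 .
\]
For even $L$, keep only the balanced strings and use $\binom L{L/2}\ge2^L/\sqrt{2L}$. With $T=T_L$, so that $\rho^{T-L}\le1/\sqrt{8L}$, this gives
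\begin{equation}\label{eq:eL}
e_L\ge\frac{\rho^L}{\sqrt{8L}},\qquad e_T\le\frac{e_L}2 .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:lb-belief}]
(a) Let the state be a uniform bit that never changes, and write $b=\bel_T(\tau_T)$. Let $s^\star$ maximize $b$ and let $\hat s$ maximize $g(z_T)$. Then $b(s^\star)-b(\hat s)\le\norm{b-g(z_T)}_1$. Moreover $\EE\,b(s^\star)=1-e_T$, while $\EE\,b(\hat s)\le1-e_L$ because $\hat s$ uses only $L$ observations. By \eqref{eq:eL}, the expected error is at least $e_L-e_T\ge\rho^L/\sqrt{32L}$.

(b) Let $\cS_1=[S]$, and let $s_1=1$ with certainty, observed exactly. The first transition sends state $1$ to the bit $1$ and every other state to the bit $0$. The bit then stays fixed and is observed through the noisy channel. The true belief is always the point mass at $1$.

Let $\theta=\delta/(1-\delta)$, and let $N$ be the number of ones minus the number of zeros in $x_{2:L+1}$. The filter restarted from the uniform prior assigns odds $(S-1)\theta^N$ to the bit $0$. Its $\ell_1$ error is at least $1$ whenever these odds are at least $1$. Let $k\ge0$ be the largest even integer with $\theta^{-k}\le S-1$. Then $\theta^{-k/2}\ge\theta\sqrt{S-1}\ge\delta\sqrt{S-1}$, and for even $L\ge k$,
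\[
\econ_{L+1}(\pi;L)\ge\Pr[N=k]=2^{-L}\binom{L}{(L+k)/2}\rho^L\,\theta^{-k/2}.
\]
For fixed $k$, Stirling's formula gives $2^{-L}\binom L{(L+k)/2}\ge1/(2\sqrt L)$ for all large even $L$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb-value}]
Let $n=\min\{\lfloor H/T\rfloor,\lfloor1/(2e_L)\rfloor\}\ge1$, and divide the first $nT$ steps into $n$ rounds of length $T$. The state consists of a bit, observed through the noisy channel, and a flag, observed exactly. The bit is drawn uniformly at the start of each round and is fixed within it. At the last step of a round the agent guesses the bit. At all other steps only one action is available. The flag records whether all earlier guesses were correct. The only reward is at step $nT$, and it equals $1$ if all $n$ guesses are correct. This is a $\delta$-perturbed Block MDP.

Guessing from all $T$ observations of each round gives $J(\pi^\star)\ge(1-e_T)^n$. Since $T>L$, the window at a guessing step contains only trivial actions, the flag, and $L$ noisy copies of the current bit. So, given that its earlier guesses were correct, a policy in $\Pi^L$ guesses correctly with probability at most $1-e_L$. Its value is at most $(1-e_L)^n$. By \eqref{eq:eL} and $ne_L\le1/2$,
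\[
(1-e_T)^n-(1-e_L)^n\ge n(e_L-e_T)(1-e_L)^{n-1}\ge\frac{ne_L}4 .
\]
Finally, $\lfloor u\rfloor\ge u/2$ for $u\ge1$, so $ne_L\ge\min\{He_L/(2T),1/4\}$. Substituting the bound on $e_L$ from \eqref{eq:eL} proves the claim.
\end{proof}

\end{document}
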